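\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\MHA}{\mathrm{MHA}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\title{\textbf{Multi-Head Attention as Design-Adaptive Regression:\\[0.3em]
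A Square Law for Averaged Heads, and Minimax Rates
from Polylogarithmically Many Signed Heads}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A layer of multi-head attention (MHA) whose values are regression labels is
an ensemble of $H$ Nadaraya-Watson (NW) estimators. We ask how many heads it
needs to estimate a $\beta$-H\"older function of $p$ variables from $n$
tokens, when the token density is bounded above and below and is otherwise
unknown. The answer depends on the signs of the aggregation weights.

With convex weights, \textbf{$H$ heads are worth $H^2$ times as much data}.
For $1<\beta\le2$, the best worst-case mean squared error at a point is
\[
 (nH^2)^{-2/(p+2)}+n^{-2\beta/(2\beta+p)}
\]
up to logarithmic factors. This holds for every $H$ when $p\le8$, and for
$H\le n^{2/(p-2)}$ in higher dimensions. The rate is attained by
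overlapping heads that share their keys. Uncorrelated heads can be
polynomially worse.

With signed weights, \textbf{polylogarithmically many heads are necessary
and sufficient} for the minimax rate. For every $\beta>1$ and every $p$,
one layer with $(\log n)^{O(1)}$ heads on polynomial token features attains
$n^{-2\beta/(2\beta+p)}$ with no logarithmic loss. Any layer with
$o(\sqrt{\log n/\log\log n})$ heads has error at least
$n^{-2/(p+2)-o(1)}$, the rate of a single head.

The lower bounds allow arbitrary embeddings, head dimensions and parameter
sizes. They are proved for evenly spread deterministic contexts, and for
independent tokens under a bandwidth condition.
\end{abstract}

\newpage

\section{Introduction}

\subsection{Background and Motivation}

A softmax attention head \citep{vaswani} is a kernel smoother of
Nadaraya-Watson type \citep{nadaraya,watson,tsai}. \citet{fokoue} proposed
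to study MHA as an ensemble of such smoothers, and raised three questions.
How does the error depend on the number of heads? How should the heads
differ from one another? How should a budget $D=Hd_k$ be divided between
the number of heads and their dimension $d_k$? That paper argues that the
gain comes from variance reduction, and so from decorrelation.

A single head can already reduce its variance by widening its kernel. To
measure what further heads contribute, one must compare the best ensemble
with the best single head, optimizing over all kernels on both sides. We
carry out this comparison.

The weakness of a single head is its \emph{design bias}. Its attention
drifts toward regions where tokens are dense, so it is biased even for a
linear target. Local polynomial regression removes this bias by solving a
linear system that depends on the context \citep{stone,fan}. An attention
layer has no such solver. Its heads work in parallel, and their outputs are
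combined with weights that do not depend on the context. We show that the
design biases of the heads can nevertheless be made to cancel, on all
evenly spread contexts at once, and we find how many heads this takes.

\subsection{Summary of Contributions}

\begin{enumerate}
\item \textbf{The Square Law (Theorem~\ref{thm:square}):} We give matching
upper and lower bounds for convex ensembles. For twice differentiable
targets and $p\le8$, the minimax rate is reached at about $n^{p/(2p+8)}$
heads.

\item \textbf{Diversity and Allocation (Proposition~\ref{prop:decor},
Corollary~\ref{cor:budget}):} Requiring uncorrelated heads costs a
polynomial factor. Under a dimension budget, convex heads of constant
dimension $p+1$ with identical keys are optimal up to logarithms.

\item \textbf{The One-Layer Minimax Theorem (Theorem~\ref{thm:signed}):} A
signed ensemble of polylogarithmically many heads attains the minimax rate
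for every smoothness and dimension, including at the boundary.

\item \textbf{The Saturation Theorem (Theorem~\ref{thm:saturation}):} Every
$H$-head ensemble has worst-case error at least
$(\log n)^{-CH^2}n^{-2/(p+2)}$. So no fixed number of heads, however wide,
improves the exponent of one head.

\item \textbf{Independent Tokens (Theorem~\ref{thm:iid}):} The upper bounds
extend to random designs. The lower bounds of
Theorems~\ref{thm:square} and~\ref{thm:saturation} do too, for kernels that
are not too narrow.
\end{enumerate}

\subsection{Relation to Prior Work}

From \citet{fokoue} we take the model and the questions. We do not use its
covariance bounds or its scaling law, which are stated for a fixed smooth
design.

\citet{kim} and \citet{shen} obtained nearly minimax in-context rates, the
latter with NW estimators and $\beta\le1$. The closest result is that of
\citet{ching}, who attain the exact rate for all $\beta$ with a density
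bounded above and below. They use $\Theta(\log n)$ Transformer blocks to
solve the local polynomial equations. \citet{seo} treat mixtures of
manifolds at logarithmic depth, and \citet{anato} obtain spatial adaptation
with ten blocks and a known design. \citet{zuo} replace softmax attention
by a local linear solver. Our construction needs one softmax layer and a
linear readout. In exchange it uses polynomial token features and large
output weights. Head-count lower bounds such as those of \citet{amsel}
come from a restriction on rank, whereas ours hold at unlimited rank.

Combining smoothers is an old idea. \citet{schucany} combine kernels to
cancel bias terms, and \citet{cheng} combine estimates at nearby points to
reduce variance. Our convex construction is a discrete form of double
smoothing \citep{wu}, in the spirit of \citet{gasser}. To our knowledge,
the dependence of the risk on the number of smoothers is new, as are the
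lower bounds and the signed construction. Two techniques are borrowed.
Testing an inequality against a transport map follows the transport proofs
of isoperimetric inequalities, in particular \citet{serre}. The potential
in Section~\ref{sec:signed} is related to local likelihood density
estimation \citep{loader}, and we write it as an integral by the Jacobian
device of \citet{faddeev}.

\section{Setup: Attention as an Ensemble of NW Estimators}

\subsection{The Model}

A context consists of tokens $x_1,\dots,x_N\in\Omega=[0,1]^p$ with labels
$y_i=m(x_i)+\varepsilon_i$. Given the tokens, the errors are centered and
uncorrelated, with variance $\sigma^2>0$. Fix $\beta>1$ and put
$k=\lceil\beta\rceil-1$. The class $\cH^\beta$ consists of the functions
whose partial derivatives of orders $0,\dots,k$ are bounded by one, and
whose derivatives of order $k$ are $(\beta-k)$-H\"older with constant one.

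\begin{definition}[NW ensemble]
Given scores $s_h$ and weights $\alpha_h\in\RR$, let
\[
 \MHA(x)=\sum_{h=1}^H\alpha_h\sum_iw_{hi}\,y_i,\qquad
 w_{hi}=\frac{\exp s_h(x,x_i)}{\sum_j\exp s_h(x,x_j)}.
\]
The ensemble is \emph{convex} if $\alpha_h\ge0$ and $\sum_h\alpha_h=1$. It
has head dimension $d_k$ if
$s_h(x,x')=\mathbf q_h(x)^\top\mathbf k_h(x')$ for query and key maps into
$\RR^{d_k}$.
\end{definition}

Scores and weights may depend on $n$ and the model constants, but not on
the context or on $m$. In the lower bounds the scores are arbitrary. They
may equal $-\infty$, provided that no denominator vanishes.

\begin{definition}[Balanced context]
Divide $\Omega$ into cubic cells of side
$\ell=1/\lfloor(n/\log^2n)^{1/p}\rfloor$, and let
$q=\lfloor n\ell^p\rfloor\sim\log^2n$. Fix $A\ge2$. A context is
\emph{balanced} if every cell holds between $q/A$ and $Aq$ tokens. Tokens
may repeat.
\end{definition}

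A balanced context has length of order $n$. An independent sample from a
density bounded above and below is balanced with high probability, for a
suitable $A$.

Fix a query $x$ in the interior of $\Omega$, and write
$\MSE(x)=\EE(\MHA(x)-m(x))^2$. The \emph{risk} of an ensemble is the
supremum of $\MSE(x)$ over balanced contexts and $m\in\cH^\beta$. Let
$\cR^\pm_{n,H}$ be the infimum of the risk over ensembles with at most $H$
heads, and $\cR^+_{n,H}$ the infimum over the convex ones.

Constants $c,C>0$ depend only on $p,\beta,A,\sigma,x$, and $n$ is large in
terms of these. The symbols $\approx$ and $\gtrapprox$ hide factors
$(\log n)^{C}$. We write $\pi(v)=\int v\,d\pi$ and $u_j(x')=x'_j-x_j$.

\subsection{Consequences of Small Risk}

Put $W_i=\sum_h\alpha_hw_{hi}$ and $W=\sum_iW_i\delta_{x_i}$. Then
\begin{equation}\label{eq:mse}
 \MSE(x)=\big(W(m)-m(x)\big)^2+\sigma^2\sum_iW_i^2 .
\end{equation}
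Suppose that the risk is at most $\epsilon^2$, and let $N(E)$ count the
tokens in $E$. On every balanced context,
\begin{equation}\label{eq:basic}
 \Big|\sum_h\alpha_h-1\Big|\le\epsilon,\qquad |W(u_j)|\le\epsilon,\qquad
 |W(E)|\le\sigma^{-1}\epsilon\sqrt{N(E)} .
\end{equation}
Let $r_\beta=n^{-1/(2\beta+p)}$, and take for $m$ a bump at $x$ of radius
$r_\beta$ and height $cr_\beta^\beta$. Cauchy-Schwarz gives
$|W(m)|\le C\epsilon r_\beta^\beta(nr_\beta^p)^{1/2}=C\epsilon$. Since
$|W(m)-m(x)|\le\epsilon$, we recover the classical bound
\begin{equation}\label{eq:classical}
 \epsilon^2\ge c\,n^{-2\beta/(2\beta+p)} .
\end{equation}

\subsection{Reweighting the Context}

For probability measures $\pi_h$ on $\Omega$ and a positive function $f$,
define
\[
 \pi_h^f(v)=\frac{\pi_h(fv)}{\pi_h(f)},\qquad W^f=\sum_h\alpha_h\pi_h^f .
\]
Multiplying $f$ by a constant changes neither. Direct calculation gives
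\begin{equation}\label{eq:response}
 W^{f(1+\theta g)}(v)-W^f(v)
 =\theta\sum_h\alpha_h\frac{\Cov_{\pi_h^f}(v,g)}{1+\theta\,\pi_h^f(g)} .
\end{equation}
A \emph{grid} $G$ is a set with one point in each cell. Given a grid, we
take $\pi_h$ to be the attention distribution of head $h$ on the context
with $q$ copies of each point. The context with $f(a)$ copies of each
$a\in G$ then has $W=W^f$.

\section{Convex Aggregation: The Square Law}\label{sec:convex}

\subsection{Three Lemmas}

Let $J=\lceil\log n\rceil$. The first lemma is the classical central
difference formula.

\begin{lemma}[Central Differences]\label{lem:diff}
There are numbers $|c_l|\le1/l$, depending only on $J$, with the following
property. If $\phi$ is analytic and bounded by $K$ on $|\zeta|\le\rho$, and
$0<3J\delta\le\rho$, then
\[
 \Big|\phi'(0)-\frac1\delta\sum_{l=1}^Jc_l
 \big(\phi(l\delta)-\phi(-l\delta)\big)\Big|\le\frac{K}{\rho n^2}.
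\]
\end{lemma}

\begin{proof}
The function
$\phi(\zeta)\zeta^{-2}\prod_{l\le J}(1-\zeta^2/(l\delta)^2)^{-1}$ has
residue $\phi'(0)$ at zero and residue $\mp c_l\phi(\pm l\delta)/\delta$ at
$\pm l\delta$, where
\[
 c_l=\frac{(-1)^{l-1}(J!)^2}{l\,(J-l)!\,(J+l)!}.
\]
On $|\zeta|=\rho$ its modulus is at most $K\rho^{-2}8^{-J}$, and
$8^{-J}\le n^{-2}$.
\end{proof}

The next lemma is the core of the lower bound. If the barycenter of a
convex ensemble is insensitive to the design, then much of its attention
lies in a small volume.

\begin{lemma}[Insensitivity Forces Concentration]\label{lem:transport}
Let $\pi_1,\dots,\pi_H$ be probability measures on $\Omega$, let the
weights be convex, and put
\[
 \Gamma=\sum_{j=1}^p\ \sup_{0\le g\le1}
 \Big|\sum_h\alpha_h\Cov_{\pi_h}(u_j,g)\Big| .
\]
There are at most $H$ convex sets, each of volume at most $CH\Gamma^p$,
whose union $E$ satisfies $W^1(E)\ge1/4$.
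\end{lemma}

\begin{proof}
Draw a head $\mathsf h$ with law $\alpha$, and then
$U\sim\pi_{\mathsf h}$. Couple $U$ with a uniform point $V\in\Omega$ so as
to maximize $\EE\langle U,V\rangle$, taking $V$ independent of $\mathsf h$
given $U$. By Kantorovich duality \citep{villani}, there are bounded
functions $\varphi,\varphi^*$ such that
\[
 \Delta(a,b):=\varphi(a)+\varphi^*(b)-\langle a,b\rangle\ge0
 \ \text{ on }\Omega^2,\qquad \Delta(U,V)=0\ \text{ a.s.}
\]
Let $\Gamma_h=\sum_j\Cov(U_j,V_j\mid\mathsf h=h)$. The test functions
$g=\EE[V_j\mid U=\cdot\,]$ show that $\sum_h\alpha_h\Gamma_h\le\Gamma$.

Fix $h$ with $\alpha_h>0$. Take $U_1,U_2$ with law $\pi_h$ and $V_1,V_2$
with the law of $V$ given $\mathsf h=h$, all independent. The latter law
has density at most $1/\alpha_h$. Subtracting
$\EE[\Delta(U,V)\mid\mathsf h=h]=0$ gives $\EE\Delta(U_1,V_1)=\Gamma_h$, so
$\Gamma_h\ge0$. Moreover,
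\[
 \langle U_1-U_2,V_1-V_2\rangle
 =\Delta(U_1,V_2)+\Delta(U_2,V_1)-\Delta(U_1,V_1)-\Delta(U_2,V_2).
\]
Hence the norm $\|z\|_h=\EE|\langle z,V_1-V_2\rangle|$ satisfies
$\EE\|U_1-U_2\|_h\le4\Gamma_h$. Let $B_h$ be its unit ball. By Markov's
inequality, some translate $E_h$ of $8\Gamma_hB_h$ has
$\pi_h(E_h)\ge1/2$.

Choose $e_1,\dots,e_p\in B_h$ to maximize $d=|\det(e_1,\dots,e_p)|$.
Cramer's rule gives $\vol B_h\le2^pd$. With probability at least $1/2$, the
vector $V_1-V_2$ lies in $\{z:\max_j|\langle e_j,z\rangle|\le2p\}$, a set
of volume $(4p)^p/d$. The density bound gives $d\le2(4p)^p/\alpha_h$.
Therefore $\vol E_h\le C\Gamma_h^p/\alpha_h$.

The heads with $\alpha_h\ge1/(4H)$ and $\Gamma_h\le4\Gamma$ have total
weight at least $1/2$. Take their sets $E_h$.
\end{proof}

\begin{lemma}[A Grid in General Position]\label{lem:grid}
There is a grid $G$ such that $|G\cap E|\le C(\ell^{-p}\vol E+\log n)$ for
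every convex set $E$.
\end{lemma}

\begin{proof}
Choose the points independently and uniformly in their cells. For a tuple
$a_0,\dots,a_p$ of them, let
$P=\{a_0+\sum_jt_j(a_j-a_0):|t_j|\le1\}$. Given the tuple, the number of
other points in $P$ is a sum of independent indicators with mean at most
$\ell^{-p}\vol P$. By Chernoff's inequality and a union bound over at most
$n^{p+1}$ tuples, some realization satisfies the claimed bound for all
these $P$ and has no degenerate tuple. If $|G\cap E|>p$, choose a tuple in
$G\cap E$ whose simplex has maximal volume. Then $G\cap E\subset P$ and
$\vol P\le2^pp!\vol E$.
\end{proof}

\subsection{The Risk of the Best Convex Ensemble}

\begin{theorem}[Square Law]\label{thm:square}
Let $1<\beta\le2$ and $H_*=n^{p(\beta-1)/(4\beta+2p)}$. Suppose that
$\min(H,H_*)^{p-2}\le n^2$, which is automatic when $p\le8$. Then
\begin{equation}\label{eq:square}
 \cR^+_{n,H}\approx(nH^2)^{-2/(p+2)}+n^{-2\beta/(2\beta+p)} .
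\end{equation}
The two terms are equal at $H=H_*$. The upper bound is attained by equally
weighted heads of dimension $p+1$ with a common key map.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Set
\[
 L=\lfloor\min(H,H_*)^{1/p}\rfloor,\quad r=(L^4/n)^{1/(p+2)},\quad
 \delta=r/L,\quad b=\delta\log^3n .
\]
Then $r\le r_\beta$. Also $(n\delta^p)^{p+2}=n^2L^{-p(p-2)}\ge1$, so
$b\ge\ell$. Take a cubic array of $L^p$ points $z$, with spacing $\delta$
and center $x$. To each $z$ assign a head with weight $L^{-p}$ and score
$-|x'-z|^2/(2b^2)$. Up to a term that cancels in the softmax, this score
has query $(z,1)/b^2$ and key $(x',-|x'|^2/2)$.

Let $Z(z)=\sum_i\exp(-|x_i-z|^2/(2b^2))$. Let $\EE_z$ denote expectation
under the attention distribution at $z$, and let $\xi=(x_i-z)/b$. Summing
over cells gives, uniformly in $z\in\Omega$,
\begin{equation}\label{eq:gauss}
 cnb^p\le Z(z)\le Cnb^p,\qquad \EE_z e^{|\xi|^2/4}\le C .
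\end{equation}
Summing the Gaussian over the array gives
$W_i\le CL^{-p}(b/\delta)^p/(nb^p)=C/(nr^p)$. So the variance is at most
$C/(nr^p)$.

By \eqref{eq:gauss}, $\Lambda=\log(Z/(nb^p))$ is bounded on $\Omega$. For a
coordinate vector $e_j$ and complex $|\zeta|\le c$, the ratio
\[
 Z(z+b\zeta e_j)/Z(z)=e^{-\zeta^2/2}\,\EE_ze^{\zeta\xi_j}
\]
is within $1/2$ of one. Lemma~\ref{lem:diff} therefore applies to
$\Lambda(z+\cdot\,e_j)-\Lambda(z)$ with $\rho=cb$ and $K=1$. When we
average $\Lambda(z+l\delta e_j)-\Lambda(z-l\delta e_j)$ over the array, the
sum telescopes and the average is $O(l/L)$. Thus the average of
$\partial_j\Lambda$ is $O(J/r+1/(bn^2))$.

The barycenter of the head at $z$ is $z+b^2\nabla\Lambda(z)$, by the
mean-shift identity \citep{fukunaga}. It follows that
\[
 |W(u_j)|\le C\big(b^2J/r+n^{-2}\big)\le C\big(rL^{-2}\log^7n+n^{-2}\big).
\]
The remainder in the first-order Taylor expansion of $m$ contributes at
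most $C(r+b)^\beta\le Cr_\beta^\beta\log^6n$ to the bias. Finally,
$r^2L^{-4}=1/(nr^p)=(nL^{2p})^{-2/(p+2)}$. This proves the upper bound.

\emph{Lower bound.} Consider a convex ensemble with risk $\epsilon^2$, and
use the grid of Lemma~\ref{lem:grid}. Each supremum in $\Gamma$ is attained
at some $g\in\{0,1\}^G$. The function $\phi(\theta)=W^{1+\theta g}(u_j)$ is
analytic and bounded by $3$ on $|\theta|\le1/2$. For integers $|l|\le J$
the multiplicities $q+lg$ define a balanced context, so
$|\phi(l/q)|\le\epsilon$. Lemma~\ref{lem:diff}, \eqref{eq:response} and
\eqref{eq:classical} give $\Gamma\le C\epsilon\log^3n$.

Apply \eqref{eq:basic} to the set $E$ of Lemma~\ref{lem:transport}:
\[
 \frac1{16}\le C\epsilon^2\,qH\big(\ell^{-p}H\Gamma^p+\log n\big)
 \le C\epsilon^2\big(nH^2\epsilon^p\log^{3p}n+H\log^3n\big).
\]
Consequently, for all $p$, $H$ and $\beta>1$,
\begin{equation}\label{eq:convexlower}
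 \cR^+_{n,H}\gtrapprox\min\big\{(nH^2)^{-2/(p+2)},\,H^{-1}\big\}.
\end{equation}
The first term is the minimum when $H^{p-2}\le n^2$. This settles the case
$H\le H_*$, and \eqref{eq:classical} settles the case $H>H_*$.
\end{proof}

\begin{remark}[Where the square comes from]
Narrow heads have small design bias, and together they cover a window of
side $r$. Bounding each head's bias separately gives order $b$, which is
about $rH^{-1/p}$. But the biases are values of the gradient of one bounded
function. When the heads overlap, the sum of these values is reduced to a
boundary term of order $b^2/r$, or about $rH^{-2/p}$.
\end{remark}

\subsection{Decorrelation and the Dimension Budget}

\begin{proposition}[The Cost of Decorrelation]\label{prop:decor}
Suppose that the head outputs are pairwise uncorrelated on every balanced
context. For any real weights, the risk is at least
$c\min\{(nH)^{-2/(p+2)},(H\log^2n)^{-1}\}$.
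\end{proposition}

\begin{proof}
Let the risk be $\epsilon^2\le1/4$, and fix a grid. The covariance of two
heads is $\sigma^2\sum_iw_{hi}w_{h'i}$, so the $\pi_h$ have disjoint
supports. For each $j$, define $g$ on the support of $\pi_h$ as the
indicator of $\alpha_h(u_j-\pi_h(u_j))>0$, and as zero elsewhere. Then
\eqref{eq:response} with $\theta=1$ and \eqref{eq:basic} give
\[
 \sum_h|\alpha_h|d_h\le8p\epsilon,\qquad
 d_h:=\sum_j\pi_h\big(|u_j-\pi_h(u_j)|\big).
\]
Since $\sum_h|\alpha_h|\ge1/2$, the heads with $d_h\le32p\epsilon$ have
total absolute weight at least $1/4$. Each of them puts half its attention
on a ball of radius $64p\epsilon$, which holds at most
$Cn(\epsilon+\ell)^p$ tokens. Variances add, so Cauchy-Schwarz gives
$\epsilon^2\ge c/(nH(\epsilon+\ell)^p)$. Consider separately
$\epsilon\ge\ell$ and $\epsilon<\ell$.
\end{proof}

For $H=n^a\le\min(H_*,n^{2/p})$ with $a>0$, this bound exceeds
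\eqref{eq:square} by a power of $n$. The allocation problem is also
settled by Theorem~\ref{thm:square}, because its lower bound does not
involve $d_k$.

\begin{corollary}[Optimal Allocation]\label{cor:budget}
Let $p\le8$, $1<\beta\le2$ and $D\ge p+1$. Among convex ensembles with
$Hd_k\le D$, the least risk is
$\approx(nD^2)^{-2/(p+2)}+n^{-2\beta/(2\beta+p)}$. This order is attained
with $d_k=p+1$.
\end{corollary}

\begin{proof}
Use $H\le D$ in the lower bound and $H=\lfloor D/(p+1)\rfloor$ in the upper
bound.
\end{proof}

\section{Signed Aggregation: One Layer Is Minimax Optimal}\label{sec:signed}

By \eqref{eq:convexlower}, convex ensembles need polynomially many heads to
reach the minimax rate, in every dimension. The output projection of a
Transformer can also subtract heads, and this changes the answer.

\begin{theorem}[One-Layer Minimax Theorem]\label{thm:signed}
For every $p\ge1$ and $\beta>1$ there is an ensemble with
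$H,d_k\le(\log n)^C$ such that, for all balanced contexts and all
$m\in\cH^\beta$,
\[
 \sup_{x\in\Omega}\MSE(x)\le C\,n^{-2\beta/(2\beta+p)} .
\]
Here $C$ does not depend on the query. All heads have the same key map, a
vector of monomials. The weights do not depend on $x$, sum to one, and
satisfy $\sum_h|\alpha_h|\le\exp(C\log^9n)$.
\end{theorem}

The output of a head is the derivative of its log-normalizer when token $i$
is reweighted by $e^{sy_i}$. Every ensemble is therefore the derivative of
a potential. We first show that a suitable average of local polynomial
estimators is also such a derivative. We then approximate it by heads.

\begin{proof}
\emph{Step 1: Local coordinates.} Let $r=r_\beta$,
$R=\lceil\log^3n\rceil$ and $M=kR(R+2)$. In this proof
$u=S_x(x'-x)/r$, where the diagonal matrix $S_x$ has entry $1$ if
$x_j\le1/2$ and $-1$ otherwise. For every query, the cube $u\in[0,1]^p$
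lies inside $\Omega$. Let $B=[-2,2]^p$. Let $\mu$ be the probability
distribution on the tokens with $u\in B$ whose weights are proportional to
$\exp(-\sum_ju_j^{2M})$.

Let $\psi(u)\in\RR^{d}$ list the nonconstant monomials of degree at most
$k$. Choose $v_0,\dots,v_d\in(0,1)^p$ with $\psi(v_0),\dots,\psi(v_d)$
affinely independent, and let $z_0$ be the mean of these vectors. There are
a constant $\gamma>0$ and fixed balls $O_j\subset(0,1)^p$ around the $v_j$
with the following property:
\begin{equation}\label{eq:balls}
 \text{for each unit vector $e$, some $O_j$ has }
 \inf_{O_j}\langle e,\psi-z_0\rangle\ge2\gamma .
\end{equation}
We use the context only through the bounds
\begin{equation}\label{eq:counts}
 N\le Cn,\qquad N(u\in B)\le Cnr^p,\qquad N(u\in O_j)\ge cnr^p .
\end{equation}
They imply $\mu_i\le C/(nr^p)$ and $\mu(O_j)\ge c$.

\emph{Step 2: The potential.} Put
$\Lambda(t)=\log\mu(e^{\langle t,\psi\rangle})$, and let $\mu_t$ be
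proportional to $e^{\langle t,\psi\rangle}\mu$. By \eqref{eq:balls},
\[
 \Lambda(t)\ge\langle t,z_0\rangle+2\gamma|t|-C .
\]
Applying \eqref{eq:balls} to $\pm e$ shows that
$\nabla^2\Lambda(t)=\Cov_{\mu_t}(\psi)$ is uniformly positive definite on
bounded sets. Since $\Lambda(0)=0$, for $|z-z_0|\le\gamma$ the function
$\Lambda(t)-\langle t,z\rangle$ has a unique minimizer $t(z)$, and
$|t(z)|\le T$ for a constant $T$.

Fix $y$ with $\|y\|_\infty\le1$, and let $\mu^s$ be proportional to
$e^{sy}\mu$. After enlarging the constants, the same statements hold for
all $\mu^s$ with $|s|\le1$. Let $\chi$ be the probability density
proportional to $\exp(-1/(\gamma^2-|z-z_0|^2))$ on $|z-z_0|<\gamma$. Define
\begin{equation}\label{eq:potential}
 \Psi(\mu)=\int\chi(z)\Lambda(t(z))\,dz
 =\int\Lambda(t)\,\chi(\nabla\Lambda(t))\det\nabla^2\Lambda(t)\,dt .
\end{equation}
The second integrand vanishes for $|t|>T$.

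At $s=0$ we have $\partial_s\Lambda(t)=\mu_t(y)-\mu(y)$. Differentiating
$\nabla\Lambda(t(z))=z$ gives
$\partial_st(z)=-\Cov_{\mu_t}(\psi)^{-1}\Cov_{\mu_t}(\psi,y)$. The first
integral in \eqref{eq:potential} thus yields
\begin{equation}\label{eq:lp}
 \mu(y)+\partial_s\Psi(\mu^s)\big|_{s=0}=\int\chi(z)\,\LP_{t(z)}(y)\,dz,
\end{equation}
where
\[
 \LP_t(y)=\mu_t(y)-\mu_t(\psi)^\top\Cov_{\mu_t}(\psi)^{-1}
 \Cov_{\mu_t}(\psi,y).
\]
This is the intercept of the least squares fit of degree $k$ with weights
$\mu_t$. So the right side of \eqref{eq:lp} is a linear functional of $y$
that reproduces polynomials of degree $k$, and its $i$th coefficient is at
most $C\mu_i$ in absolute value. As an estimator it has bias at most
$Cr^\beta$ and variance at most $C/(nr^p)$.

It suffices to approximate \eqref{eq:lp} by an ensemble to within $C/n^2$,
uniformly over $\|y\|_\infty\le1$. The two coefficient vectors are then
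within $C/n^2$ in $\ell^1$, and \eqref{eq:mse} gives the theorem.

\emph{Step 3: Reduction to powers.} Let
$\phi_t(u)=e^{\langle t,\psi(u)\rangle}(u^\nu)_{|\nu|\le2k}$. The second
integrand in \eqref{eq:potential} equals $F(\mu(\phi_t))$ for a fixed
function $F$ of a fixed number of variables. For $|t|\le T+1$ and any
probability measure on $B$, the argument of $F$ lies in a fixed compact set
on which the coordinate $\nu=0$ is positive.

Recall that a function is of Gevrey class $2$ if its derivatives of order
$j$ are bounded by $C^{j+1}(j!)^2$. This class contains $\chi$ and smooth
cutoffs, and is closed under products and under composition with analytic
maps. Its compactly supported or periodic members have Fourier transforms
of size $O(e^{-c\sqrt{|\omega|}})$; see \citet[Chapter 1]{rodino}.
Multiplying by a cutoff that equals one near our compact set, we may assume
that $F$ is compactly supported and of this class. Now
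\[
 \partial_s\Psi(\mu^s)\big|_{s=0}
 =\int_{|t|\le T+1}\nabla F(\mu(\phi_t))^\top\Cov_\mu(\phi_t,y)\,dt .
\]
The integrand vanishes for $|t|>T$. It is of Gevrey class $2$ in $t$, with
constants independent of $\mu$ and $y$. We make three replacements, each
with error $O(e^{-c\sqrt R})=O(n^{-2})$.
\begin{enumerate}
\item[(a)] Replace the integral by its Riemann sum on $R^{-1}\mathbb Z^d$,
which has $O(R^d)$ terms. The error bound follows from Poisson summation.
\item[(b)] Replace $\phi_t$ by the polynomial $\tilde\phi_t$ obtained by
truncating the exponential series at order $R$.
\item[(c)] Replace $F$ by its Chebyshev series on a fixed cube, truncated
at total degree $R$. The Chebyshev coefficients are
$O(e^{-c\sqrt{|\nu|}})$, so the error bound holds in $C^1$. The monomial
coefficients of the truncation are at most $C^R$.
\end{enumerate}
Expand each nonconstant monomial by the polarization formula
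\[
 \xi^\nu=\frac1{j!}\sum_{0\le\eta\le\nu}(-1)^{j-|\eta|}\binom\nu\eta
 \langle\eta,\xi\rangle^j,\qquad j=|\nu| ,
\]
and rescale the polynomials $\langle\eta,\tilde\phi_t\rangle$. We obtain a
linear combination of at most $R^C$ terms
\begin{equation}\label{eq:term}
 \mu(g)^{j-1}\Cov_\mu(g,y),\qquad 1\le j\le R .
\end{equation}
Each $g$ is a polynomial of degree at most $k(R+2)$ with $|g|\le1$ on $B$.
The absolute values of the coefficients sum to at most $R^{CR}$. Neither
the polynomials nor the coefficients depend on $\mu$, $y$ or $x$.

\emph{Step 4: Powers from heads.} For such a $g$, set
\[
 Q_\lambda=\sum_{l=1}^R\frac{(-1)^{l-1}(\lambda g)^l}{l},\qquad
 \omega(\lambda)=\frac{\mu(ye^{Q_\lambda})}{\mu(e^{Q_\lambda})} .
\]
For complex $|\lambda|\le1/4$ we have $|Q_\lambda|\le\log(4/3)$ on $B$, so
$\omega$ is analytic and bounded by $2$ there. Since
$e^{Q_\lambda}=1+\lambda g+O(\lambda^{R+1})$,
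\[
 \omega(\lambda)=\mu(y)+\frac{\lambda\Cov_\mu(g,y)}{1+\lambda\mu(g)}
 +O(\lambda^{R+1}) .
\]
So \eqref{eq:term} is $(-1)^{j-1}$ times the $j$th Taylor coefficient of
$\omega$. By Cauchy's formula, this coefficient is within $C^R\lambda_0$ of
the divided difference of $\omega$ at $0,\lambda_0,\dots,j\lambda_0$, where
$\lambda_0=e^{-R^2}$. The total error is at most $R^{CR}e^{-R^2}\le n^{-2}$.

Including the term $\mu(y)=\omega(0)$, we have approximated \eqref{eq:lp}
by a combination of at most $R^C$ values $\omega(\lambda)$. The weights sum
to one, since those of each divided difference sum to zero. Their absolute
values sum to at most $e^{2R^3}$.

\emph{Step 5: Removing the restriction to $B$.} Replace each
$\omega(\lambda)$ by the head with score
\[
 s(x,x')=-\sum_ju_j^{2M}+Q_\lambda(u)
\]
on all tokens. The polynomial $Q_\lambda$ has degree at most $M$ and is
bounded by one on $B$. If $\rho=\|u\|_\infty>2$, the Chebyshev growth bound
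on the line through $0$ and $u$ gives $|Q_\lambda(u)|\le\rho^M$. The score
is then at most $-4^M/2$. Tokens with $u\in O_0$ have score at least
$-p-1$. So the output changes by at most
$Cn\exp(2R^3-4^M/2)\le n^{-2}$. Every score is a polynomial in $x'$ of
degree at most $2M$, so $d_k\le(2M+1)^p$.
\end{proof}

\section{The Saturation Theorem}\label{sec:saturation}

We now show that signed ensembles need a growing number of heads. The
difficulty is that heads with very large weights can nearly cancel, as in
the last proof. We therefore never bound an individual weight. We use
instead that \eqref{eq:response} is a rational function of $\theta$ with at
most $H$ poles.

\subsection{Separating the Heads}

\begin{lemma}[Rational Extrapolation]\label{lem:rational}
Let $z_1,\dots,z_H\in[0,1]$ and $\tau,\gamma\in(0,1]$. Suppose that
$|\theta\sum_ha_h/(1+\theta z_h)|\le\eta$ for $0\le\theta\le\tau$. If
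$\phi$ is analytic and bounded by $K$ on the union of the closed discs of
radius $\gamma$ around the $z_h$, then
\[
 \Big|\sum_ha_h\phi(z_h)\Big|\le K\eta\,\big(C/(\tau\gamma)\big)^H .
\]
\end{lemma}

\begin{proof}
Write $F(\zeta)=\sum_ha_h/(\zeta-z_h)=P(\zeta)/\prod_h(\zeta-z_h)$, where
$\deg P<H$. Substituting $\zeta=-1/\theta$ shows that $|F|\le\eta$ on
$[-2/\tau,-1/\tau]$, so $|P|\le\eta(3/\tau)^H$ there. Bernstein's growth
bound for polynomials gives $|P|\le\eta(C/\tau)^H$ on $|\zeta|\le2$. On the
boundary of the union of discs we thus have
$|F|\le\eta(C/(\tau\gamma))^H$. Integrate $\phi F$ along this boundary,
whose length is at most $2\pi H\gamma$.
\end{proof}

In the rest of this section,
\[
 r=n^{-1/(p+2)},\qquad\lambda=1/\log n,\qquad\tau=\lambda^4 .
\]
The \emph{test functions} are the $u_j/r$ and the indicators of Borel sets
of diameter at most $2r$.

\begin{definition}[Stability]
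A family of weights $\alpha_h\in\RR$ and probability measures $\pi_h$ on
$\Omega$ is \emph{$(\eta,\kappa)$-stable} if, whenever $|\log f|\le\kappa$,
\[
 |W^f(u_j/r)-W^1(u_j/r)|\le\eta\ \text{ for all }j,\qquad
 |W^f(E)|\le\eta\ \text{ if }\operatorname{diam}E\le2r .
\]
\end{definition}

\begin{lemma}[Stable Families Have Small Total Weight]\label{lem:stable}
Let $H\le\log n$. Every $(\eta,1/4)$-stable family of at most $H$ heads
satisfies $|\sum_h\alpha_h|\le(\log n)^{CH^2}\eta$.
\end{lemma}

\begin{proof}
We prove by induction on $b\le H$ that an $(\eta,3b\tau)$-stable family of
at most $b$ heads has $|\sum_h\alpha_h|\le\Theta^b\eta$. Here $\Theta$, and
$\Theta_1,\Theta_2$ below, lie between $1$ and $(\log n)^{CH}$ and do not
depend on $b$. This suffices because $3H\tau\le3\lambda^3\le1/4$. The case
$b=0$ is trivial.

\emph{Step 1: Choosing a scale.} Let $m_i$ be the largest mass that a head
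gives to a closed ball of radius $2^ir$, and let $m_{-1}=0$. This sequence
reaches one in at most $\log n$ steps. So $m_i-m_{i-1}\ge\lambda$ for some
$i\ge0$. Let $I$ be a ball of radius $\rho=2^ir$ at which $m_i$ is
attained.

The interval $(m_i-\lambda/2,m_i)$ has an open subinterval of length
$\lambda^2/4$ that contains none of the numbers $\pi_h(I)$. Let $z_*$ be
its midpoint. Call a head \emph{inner} if $\pi_h(I)>z_*$, and \emph{outer}
otherwise. There is at least one inner head. Condition the inner heads on
$I$ and the outer heads on $I^c$, keeping their weights. Denote the
resulting families by $W_\inn$ and $W_\out$.

\emph{Step 2: Both families are stable.} Let $|\log f|\le(3b-1)\tau$ and
$z_h=\pi_h^f(I)$. Then $|z_h-\pi_h(I)|\le7\lambda^3$. So the disc of radius
$\lambda^3$ around $z_h$ lies on the same side of the line
$\operatorname{Re}\zeta=z_*$ as $\pi_h(I)$. Define $\phi(\zeta)=1/\zeta$ to
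the right of this line and $\phi(\zeta)=-1/(1-\zeta)$ to its left. Then
$|\phi|\le8/\lambda^2$. The identities
\[
 \pi(v\mid I)-\pi(v)=\frac{\Cov_\pi(v,\one_I)}{\pi(I)},\qquad
 \pi(v\mid I^c)-\pi(v)=-\frac{\Cov_\pi(v,\one_I)}{1-\pi(I)}
\]
give
\[
 W^f_\inn(v)+W^f_\out(v)-W^f(v)
 =\sum_h\alpha_h\Cov_{\pi_h^f}(v,\one_I)\,\phi(z_h).
\]
For a test function $v$, stability bounds \eqref{eq:response} by $2\eta$
when $g=\one_I$ and $0\le\theta\le\tau$. By Lemma~\ref{lem:rational}, the
last display is at most $\Theta_1\eta$ in absolute value.

The measure $W^f_\inn$ lives on $I$ and depends only on $f|_I$. The same
holds for $W^f_\out$ and $I^c$. Vary $f$ on one of these sets at a time,
and intersect $E$ with that set. It follows that both families are
$(\eta',(3b-1)\tau)$-stable, with $\eta'=(2\Theta_1+1)\eta$.

\emph{Step 3: The inner weight is small.} If $i=0$, then
$|\sum_\inn\alpha_h|=|W^1_\inn(I)|\le\eta'$. Suppose that $i\ge1$, and write
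$\nu_h=\pi_h(\,\cdot\mid I)$ for the inner heads. Since
$\pi_h(I)\ge m_{i-1}+\lambda/2$, each $\nu_h$ has mass at least $\lambda/2$
outside every ball of radius $\rho/2$. Its covariance matrix therefore has
a unit eigenvector $e_h$ with eigenvalue at least $c\lambda\rho^2$. By a
random choice and a union bound, there is a unit vector $e$ with
$|\langle e,e_h\rangle|\ge c/H$ for all inner $h$.

Let $g$ be the affine function with gradient $e/(2\rho)$ that maps $I$ onto
$[0,1]$. For $0\le t\le\tau$, put $f_t=e^{tg}$ on $I$ and
$z_h(t)=\nu_h^{f_t}(g)$. Then
\[
 z_h'(t)=\Var_{\nu_h^{f_t}}(g)\ge c\lambda/H^2\ge c\lambda^3 .
\]
Let $\gamma=\lambda^{10}$. The times at which
$|z_h(t)-z_{h'}(0)|\le3\gamma$ for some pair $h,h'$ have measure at most
$CH^2\gamma/\lambda^3<\tau$. Choose a time $t_1\in[0,\tau]$ outside this
set.

Let $P$ be the polynomial of least degree that equals zero at every
$z_h(0)$ and one at every $z_h(t_1)$. It interpolates a function that is
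locally constant on the $\gamma$-neighborhood of these at most $2H$ nodes.
By Cauchy's formula, the divided differences of order $l$ are at most
$2H\gamma^{-l}$. Newton's formula then gives $|P'|\le(C/\gamma)^{2H}$ on
$|\zeta|\le2$. By the choice of $P$,
\[
 \sum_\inn\alpha_h=\int_0^{t_1}\sum_\inn\alpha_h
 \Var_{\nu_h^{f_t}}(g)\,P'(z_h(t))\,dt .
\]
Apply \eqref{eq:response} to the inner family, with $f=f_t$ and $v=g$. For
$0\le\theta\le\tau$ we have $|\log(f_t(1+\theta g))|\le2\tau$ on $I$. The
total mass of $W_\inn^f$ does not depend on $f$, and $|\nabla g|\le1/r$, so
stability bounds \eqref{eq:response} by $C\eta'$.
Lemma~\ref{lem:rational}, with $\phi=P'$ and discs of radius one, now
bounds the integrand by $\Theta_2\eta'$. In both cases
$|\sum_\inn\alpha_h|\le\Theta_2\eta'$.

\emph{Step 4: Induction.} There are at most $b-1$ outer heads, so
$|\sum_h\alpha_h|\le(\Theta^{b-1}+\Theta_2)\eta'$. This is at most
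$\Theta^b\eta$ for $\Theta=(1+\Theta_2)(2\Theta_1+1)$.
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}[Saturation]\label{thm:saturation}
For all $p\ge1$, $\beta>1$ and $H\ge1$,
\[
 \cR^\pm_{n,H}\ge(\log n)^{-CH^2}\,n^{-2/(p+2)} .
\]
\end{theorem}

\begin{proof}
For $H>\log n$ this follows from \eqref{eq:classical}. Otherwise, consider
an ensemble with $H$ heads and risk $\epsilon^2\le1/4$. Fix a grid $G$ and
a test function $v$. Since $r\ge\ell$ and $nr^p=r^{-2}$, \eqref{eq:basic}
gives $|W^f(v)|\le C\epsilon/r$ for all integer multiplicities
$q\le f\le2q$. The function
\begin{equation}\label{eq:numerator}
 P(f)=W^f(v)\prod_h\pi_h(f)
 =\sum_h\alpha_h\pi_h(fv)\prod_{h'\ne h}\pi_{h'}(f)
\end{equation}
is a homogeneous polynomial of degree $H$ on $\RR^G$. Its symmetric
multilinear form is
\[
 \hat P(g_1,\dots,g_H)=\frac1{H!}\sum_{S\subset\{1,\dots,H\}}(-1)^{H-|S|}
 P\Big(q+\sum_{l\in S}g_l\Big).
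\]
As $H\le q$, this is at most $C(4q)^H\epsilon/r$ in absolute value when all
$g_l\in\{0,1\}^G$. By multilinearity the same bound holds when all
$g_l\in[0,1]^G$. Hence $|W^f(v)|\le(Cq)^H\epsilon/r$ for every real $f$
with $|\log f|\le1/4$. The family is therefore stable, and
\eqref{eq:basic} and Lemma~\ref{lem:stable} give
$1/2\le(\log n)^{CH^2}\epsilon/r$.
\end{proof}

Theorems~\ref{thm:signed} and~\ref{thm:saturation} together give the
following.

\begin{corollary}[Head Count for the Minimax Rate]
Let $\beta>1$, and let $C_0$ be a sufficiently large constant. The least
$H$ for which $\cR^\pm_{n,H}\le C_0n^{-2\beta/(2\beta+p)}$ satisfies
\[
 c\sqrt{\log n/\log\log n}\le H\le(\log n)^C .
\]
\end{corollary}

\begin{remark}[Scope of the lower bounds]
The query is fixed in all our lower bounds, so they also cover weights
$\alpha_h$ that depend on the query. Adding to the output a term that does
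not involve the labels cannot help either, as one sees by averaging the
errors for $m$ and $-m$. This covers residual connections and values of the
form $\alpha_hy_i+v_h(x_i)$.
\end{remark}

\section{Independent Tokens}\label{sec:iid}

Now let the tokens be independent with density $f$. The \emph{random-design
risk} is the supremum of the expected squared error at $x$ over
$m\in\cH^\beta$, densities $1/A\le f\le A$, and lengths $n\le N\le2n$. As
before, one set of parameters must serve a range of context lengths.

For the lower bounds we assume that the scores are finite and measurable,
and we bound the normalized kernels
\[
 \kappa_h(x')=e^{s_h(x,x')}\Big/\int_\Omega e^{s_h(x,z)}\,dz .
\]
For an ordinary kernel of bandwidth $b$, the condition $\kappa_h\le n$
amounts to $nb^p\ge C$.

\begin{theorem}[Random Design]\label{thm:iid}
The random-design risk has the following properties.
\begin{enumerate}
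\item[(a)] The upper bounds of Theorems~\ref{thm:square}
and~\ref{thm:signed} hold.
\item[(b)] If every $\kappa_h\le n$, the risk is at least
$(\log n)^{-CH^2}n^{-2/(p+2)}$.
\item[(c)] Fix $a>0$, and let constants depend on $a$. If the ensemble is
convex and every $\kappa_h\le n^{1-a}$, the risk is
$\gtrapprox(nH^2)^{-2/(p+2)}+n^{-2\beta/(2\beta+p)}$, for all $p$ and $H$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Chernoff's inequality, the context is balanced with constant $4A$
except with probability $e^{-c\log^2n}$. A convex ensemble has bounded
conditional error on every context, so this event is negligible. The signed
ensemble needs only \eqref{eq:counts}, which fails with probability at most
$C\exp(-cnr_\beta^p)$. Its conditional error is always at most
$\exp(C\log^9n)$, so this event is negligible too.

For the other parts, let the risk be $\epsilon^2\le1/4$. Then
$|\sum_h\alpha_h-1|\le\epsilon$, $\EE W(u_j)^2\le\epsilon^2$ and
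$\EE\sum_iW_i^2\le\epsilon^2/\sigma^2$. The proof of \eqref{eq:classical}
applies after taking expectations. Let $\pi_h$ have density $\kappa_h$. A
function with $|\log f|\le1/4$ becomes an admissible density when
normalized, and we consider densities of this form.

(b) We may assume that $H\le\log n$. Take $r$ and a test function $v$ as in
Section~\ref{sec:saturation}. Let $Z_h=n^{-1}\sum_{i\le N}\kappa_h(x_i)$.
Its summands are independent and lie in $[0,1]$, and its mean is bounded.
So $\EE e^{Z_h}\le C$, and hence $\|\prod_hZ_h\|_{L^4}\le(CH)^H$. Using
$|W(E)|^2\le N(E)\sum_iW_i^2$ when $v$ is an indicator, H\"older's
inequality gives
\[
 \Big|\EE\Big[W(v)\prod_hZ_h\Big]\Big|\le(CH)^H\epsilon/r
 \qquad(n\le N\le2n).
\]
Expand the expectation as a sum over $H$-tuples of token indices. It is a
polynomial in $N$ of degree at most $H$. Only tuples of distinct indices
contribute to the coefficient of $N^H$, which is therefore $n^{-H}P(f)$,
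with $P$ as in \eqref{eq:numerator}. Taking the $H$th difference in $N$
with step $\lfloor n/H\rfloor$ gives $|P(f)|\le(CH)^{2H}\epsilon/r$. Since
$\pi_h(f)\ge1/2$, the family is $((CH)^{2H}\epsilon/r,1/4)$-stable. Apply
Lemma~\ref{lem:stable}.

(c) Fix an even integer $S\ge4/a$, a head $h$, and a function $|v|\le1$.
Let $Z$ and $U$ be the sample means of $\kappa_h/\pi_h(f)$ and
$\kappa_hv/\pi_h(f)$. The head assigns to $v$ the value
\[
 U/Z=U\sum_{l<S}(1-Z)^l+(U/Z)(1-Z)^S .
\]
We have $|U/Z|\le1$, and Rosenthal's inequality gives
$\EE(1-Z)^S\le Cn^{-aS/2}\le Cn^{-2}$. The expectation of the first term is
a polynomial in $1/N$ of degree less than $S$, with constant term
$\pi_h^f(v)$. Average over the heads, and extrapolate to $1/N=0$ from the
lengths $n+l\lfloor n/S\rfloor$, $0\le l<S$. The Lagrange coefficients are
bounded, so
\[
 |W^f(v)|\le C\max_{n\le N\le2n}|\EE W(v)|+Cn^{-2} .
\]
In particular $|W^{1+\theta g}(u_j)|\le C\epsilon$ for $0\le g\le1$ and
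real $|\theta|\le1/6$. Lemma~\ref{lem:diff} with $\delta=1/(6J)$ gives
$\Gamma\le C\epsilon\log^2n$. Taking $f=1$ and $v=\one_E$, with $E$ from
Lemma~\ref{lem:transport}, we obtain
$1/4\le C\epsilon(nH^2\Gamma^p)^{1/2}+Cn^{-2}$. Together with
\eqref{eq:classical}, this proves the claim.
\end{proof}

\begin{remark}[The constructions meet these conditions]
The signed heads of Theorem~\ref{thm:signed} have
$\kappa_h\le Cr_\beta^{-p}\le n$. The Gaussian heads of
Theorem~\ref{thm:square} have $\kappa_h\le Cb^{-p}$. When $p\le7$, this is
at most $n^{1-a}$ for a small fixed $a$ and every $H$. Within the stated
kernel classes, the polylogarithmic head count thus holds for independent
tokens, and so does the square law for $p\le7$.
\end{remark}

\section{Discussion and Open Problems}

\subsection{Summary}

Under an unknown design, additional heads improve the rate by cancelling
design bias. Averaging does so through overlap, and it multiplies the
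effective sample size by $H^2$. Subtraction does so much more efficiently,
and gives the rate of local polynomial regression in one layer with
polylogarithmically many heads. Head dimension cannot substitute for head
count in either case.

\subsection{Open Problems}

\begin{enumerate}
\item \textbf{The power of the logarithm:} Our bounds on the number of
signed heads are both polylogarithmic, but their exponents do not match.
\item \textbf{High dimension:} When $\beta(p-4)>p$, the convex risk for
$H>n^{2/(p-2)}$ is not determined here. The Gaussian heads of our
construction would then be narrower than the spacing of the tokens.
\item \textbf{Other risks and richer heads:} The lower bounds concern error
at a point, with scores that do not depend on the labels. Integrated error
and label-dependent scores may obey different laws.
\item \textbf{Training:} Our upper bounds are constructions. We do not know
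whether gradient descent finds them, or whether Theorem~\ref{thm:signed}
holds with output weights of polynomial size.
\end{enumerate}

\end{document}
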